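\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\tX}{\tilde X}

\begin{document}

\title{\bf The zero-noise limit of sub-game perfect equilibria\\ for SDEs of mean field type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without noise, a decision problem of mean field type is an ordinary optimal control problem. We show that its sub-game perfect equilibria need not approach the optimal control as the noise vanishes. The noise and the control are additive, the control cost is quadratic, and the coefficients are smooth with bounded derivatives.

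In any dimension we derive a jump condition for the open-loop equilibrium. Near a point where the noiseless problem has exactly two minimizers, it rules out uniform asymptotic optimality for an open dense set of mean field couplings. In dimension one, under a monotonicity assumption which covers weak coupling and weak shocks, we prove convergence and identify the limit. An explicit criterion decides whether this limit is optimal or is strictly suboptimal on an open set. Asymptotic optimality also fails for closed-loop equilibria of scalar mean-variance problems with bounded controls, near a point with exactly two minimizers whose initial controls are not opposite.
\end{abstract}

\section{Introduction}

A decision maker whose criterion is nonlinear in a conditional expectation will in general want to revise her plans as time passes. Since Strotz (1955), such a problem has been treated as a game between her successive selves. Ekeland and Lazrak (2006) defined its equilibria in continuous time by spike variations. Two versions of the definition are in use. Closed-loop equilibria are described by the extended HJB system of Bj\"ork, Khapko and Murgoci (2017). Open-loop equilibria are described by flows of forward-backward SDEs; see Hu, Jin and Zhou (2012) and Yong (2017).

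Djehiche and Huang (2016) gave a maximum principle for the open-loop equilibria of nonlinear problems in which both the dynamics and the cost depend on the conditional mean of the state. Their examples are linear-quadratic, and they point out how little is known about the flows in general. Later work addresses small-time solvability (Hamaguchi (2021)), existence (Bayraktar {\it et al.} (2026)), large populations (Possama\"i and Rossato (2025)) and time discretization (Desmettre (2026)).

The model of Djehiche and Huang has a feature which sets it apart from non-exponential discounting: the selves disagree only because the state is random. Without noise the state equals its mean, the Bellman principle holds, and all selves agree on the optimal control. One therefore expects small noise to cause a small loss. For time-consistent criteria this is classical; see Fleming (1971). In this paper we show that the expectation is false for problems of mean field type, and we determine what happens instead.

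The difficulty arises where the noiseless problem has two minimizers. A self close to such a point faces a lottery between two distant trajectories, however small the noise. Let $A(p)$ be her equilibrium drift when the second trajectory has probability $p$. We find that a front between the two regimes moves with the normal component of
\begin{equation}\label{intro}
\int_0^1A(p)\,dp,\qquad\text{whereas optimality requires that of}\qquad \tfrac12\big(A(0)+A(1)\big).
\end{equation}
The two agree when the criterion is an expectation, for then $A$ is affine. Mean field terms bend $A$, and the front moves to the wrong place. Selves who face almost no risk then follow the wrong trajectory.

The first main result, Theorem \ref{thm:obs}, holds in any dimension and on any horizon. If the two speeds in \eqref{intro} differ at a point with exactly two minimizers, the equilibrium is not uniformly asymptotically optimal in any neighbourhood of that point. They differ for an open dense set of couplings.

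The second main result, Theorem \ref{thm:lim}, describes the limit completely in dimension one, under a monotonicity assumption on lotteries of noiseless trajectories. The assumption holds on any horizon for sufficiently weak coupling and for a class of strategic complements. For arbitrary coupling it holds as long as the shocks are weak. The limit is optimal if and only if the two speeds agree. Otherwise a fixed loss is incurred on an open set of initial states (Corollary \ref{cor:crit}). For periodic analytic noiseless problems with a shock, this loss occurs for generic couplings of any size (Corollary \ref{cor:gen}). Finally, Theorem \ref{thm:cl} shows that the failure of optimality is not peculiar to open-loop equilibria. It occurs for closed-loop equilibria of the classical scalar mean-variance criterion with bounded controls, even for arbitrarily small risk aversion.

The closest results we know concern selection in games. Delarue and Foguen Tchuendom (2020) and Cecchin {\it et al.} (2019) identify limits in mean field games through the entropy solution of a scalar conservation law. The former note that richer models lead to non-conservative systems. Our equilibrium equation is such a system, with infinitely many components and a single characteristic speed, so the vanishing viscosity theory of Bianchini and Bressan (2005) does not apply. It is well known that shocks of non-conservative systems depend on the regularization; see Dal Maso, LeFloch and Murat (1995) and, for a related transport system, Lions and Seeger (2023). The uniform weight in \eqref{intro} is the analogue of the Laplacian belief of global games (Morris and Shin (2003)), which appears in dynamic binary action games in Burdzy, Frankel and Pauzner (2001). Our proofs borrow the travelling wave change of variables of Barles, Soner and Souganidis (1993), and the use of Oleinik-type bounds and Filippov flows as in Bouchut, James and Mancini (2005).

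Section \ref{sec:not} states the problem, and Section \ref{sec:eq} constructs the equilibrium for positive noise. Section \ref{sec:jump} derives the jump condition, which is computed in examples in Section \ref{sec:app}. Section \ref{sec:lim} describes the limit in dimension one, and Section \ref{sec:proof} contains the proof. Section \ref{sec:cl} treats closed-loop equilibria.

Throughout, the diffusion coefficient is a constant $\sigma\in(0,1]$. The letter $C$ denotes constants which may vary from line to line and do not depend on $\sigma$.

\section{Notation and statement of the problem}\label{sec:not}

Fix $T>0$ and a standard filtered probability space with a $d$-dimensional $(\cF_t)$-Brownian motion $W$. We write $E_t=E[\,\cdot\,|\cF_t]$. The data are $\beta(s,y,z)\in\R^d$, $f(s,y,z)\in\R$ and $g(y,z)\in\R$, where $s\in[0,T]$ and $y,z\in\R^d$. The following assumption is always in force.

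\begin{assumption}\label{ass:1}
The functions $\beta,f,g$ are of class $C^3$, their derivatives of orders one to three are bounded, and $\beta$ is bounded.
\end{assumption}

We omit the time argument and put $\beta_0(y)=\beta(y,y)$, $f_0(y)=f(y,y)$, $g_0(y)=g(y,y)$. A {\it coupling} is a triple $(\beta,f,g)$ with prescribed diagonal $(\beta_0,f_0,g_0)$. The couplings form an affine Banach space under the supremum norms of the quantities bounded in Assumption \ref{ass:1}.

An admissible strategy is a bounded, continuous, adapted process $u$ in $\R^d$. From a given initial time and position, it generates the state
\begin{equation}\label{state}
dX(s)=\big(u(s)+\beta_0(X(s))\big)ds+\sigma dW(s).
\end{equation}
Self $t$ restarts the mean field dynamics at her own position,
\begin{equation}\label{self}
d\tX(s)=\big(u(s)+\beta(\tX(s),E_t\tX(s))\big)ds+\sigma dW(s),\qquad \tX(t)=X(t),
\end{equation}
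and has the cost
\[
J(t,X(t),u)=E_t\Big[\int_t^T\Big(\tfrac12|u|^2+f(\tX,E_t\tX)\Big)ds+g\big(\tX(T),E_t\tX(T)\big)\Big].
\]

\begin{definition}\label{def:eq}
An admissible strategy $u$ is an {\bf (open-loop) sub-game perfect equilibrium} if, for every $t<T$ from the initial time on and every $v\in\R^d$,
\[
\lim_{\e\downarrow0}\frac{J(t,X(t),u)-J(t,X(t),u+v\mathbf 1_{[t,t+\e]})}{\e}\le0\quad a.s.
\]
\end{definition}

\begin{remark}\rm
In \eqref{state} the state follows, at each instant, the model of the self in charge, as in Yong (2017). Djehiche and Huang let it follow the model of the initial self. The conventions agree when $\beta$ does not depend on $z$, as in all their examples. The equilibrium below is Markov, so conditioning on $\cF_t$ amounts to conditioning on $X(t)$.
\end{remark}

For $\sigma=0$ and deterministic $u$ we have $\tX=X$. We obtain the {\it noiseless problem}
\[
V(t,x)=\min_{\omega(t)=x}I_t(\omega),\qquad I_t(\omega)=\int_t^T\Big(\tfrac12|\dot\omega-\beta_0(\omega)|^2+f_0(\omega)\Big)ds+g_0(\omega(T)).
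\]
A self who could commit to its optimal control would pay at most $V+C\sigma$. The {\it extremal} $\Gamma(\cdot,y)$ with terminal point $y$ solves
\[
\dot\Gamma=P+\beta_0(\Gamma),\quad \dot P=-D\beta_0(\Gamma)^{\top}P+\nabla f_0(\Gamma),\quad \Gamma(T,y)=y,\quad P(T,y)=-\nabla g_0(y).
\]
The function $P$ is bounded. We use the following classical facts; see Cannarsa and Sinestrari (2004), Chapters 6 and 7.
\begin{itemize}
\item[(F1)] Minimizers exist and are extremals, and limits of minimizers are minimizers. The restriction of a minimizer on $[t,T]$ to $[t',T]$, $t'>t$, is the only minimizer from its starting point.
\item[(F2)] $V$ is locally semiconcave. If a minimizer from $(t,x)$ has initial control $P$, then the vector $(\frac12|P|^2+\beta_0(x)\cdot P-f_0(x),-P)$ is a supergradient of $V$ at $(t,x)$. In particular, the minimizer is unique for a.e.\ $(t,x)$.
\end{itemize}
A point $(t,x)$ with $0<t<T$ and exactly two minimizers is called a {\it simple cut point}. Our purpose is to compare the equilibrium with the minimizers as $\sigma\to0$.

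\section{The equilibrium equation}\label{sec:eq}

Let $X$ be a random continuous path on $[t,T]$ whose supremum norm $|X|_\infty$ is integrable. Define $\tX$ and the matrix process $K$ by
\[
\tX(s)=X(s)+\int_t^s\big(\beta(\tX,E\tX)-\beta_0(X)\big)dr,\qquad K(s)=\mathrm{Id}+\int_t^s(\beta_yK+\beta_zEK)\,dr,
\]
and set
\[
a(t,X)=E\Big[\beta_0(X(t))-\int_t^T\big(K^{\top}f_y+EK^{\top}f_z\big)ds-K(T)^{\top}g_y-EK(T)^{\top}g_z\Big].
\]
All derivatives are evaluated at $(\tX,E\tX)$. The vector $a(t,X)$ depends only on the law of $X$, and is continuous in $t$. For a path $H$ let $\|H\|_t=|H(t)|+\int_t^T|H|ds+|H(T)|$.

\begin{lemma}\label{lem:a}
The derivative $Da(t,X)[H]=\frac{d}{d\theta}a(t,X+\theta H)|_{\theta=0}$ exists and is linear in $H$. There is a constant $L$ such that $|a|\le L$ and
\begin{gather}
|Da(t,X)[H]|\le L\,E\|H\|_t,\qquad |a(t,X')-a(t,X)|\le L\,E\|X'-X\|_t,\label{lip}\\
|Da(t,X')[H]-Da(t,X)[H]|\le L\,E\big[(|X'-X|_\infty+E|X'-X|_\infty)\|H\|_t\big].\label{lip2}
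\end{gather}
\end{lemma}

\begin{proof}
By Gronwall's lemma $K$ is bounded, hence so is $a$. The variation $Z$ of $\tX$ solves
\[
Z(s)=H(s)+\int_t^s(\beta_yZ+\beta_zEZ-D\beta_0(X)H)\,dr.
\]
The variation $K'$ of $K$ solves a linear equation of the same kind, with a source bounded by $C(|Z|+E|Z|)$. With $N=\|H\|_t+E\|H\|_t$, this gives $\|Z\|_t+|K'|_\infty\le CN$ and hence \eqref{lip}.

Let $\Delta=|X'-X|_\infty+E|X'-X|_\infty$. Replacing $X$ by $X'$ changes $\tX$, $K$ and all coefficients of the linear equations by at most $C\Delta$. It therefore changes $Z$ and $K'$, in the norms above, by at most $C(\Delta N+E[\Delta N])$. Since $E[\Delta N]\le3E[\Delta\|H\|_t]$, we obtain \eqref{lip2}.
\end{proof}

The spike in Definition \ref{def:eq} changes the solution of \eqref{self} by $O(\e)$, and by $\e K(s)v+O(\e^2)$ for $s\ge t+\e$. Here $K$ is computed under the conditional law $\mathcal L(X|\cF_t)$. The limit in the definition thus equals
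\[
-\tfrac12|v|^2-v\cdot\big(u(t)+\beta_0(X(t))-a(t,\mathcal L(X|\cF_t))\big).
\]
So $u$ is an equilibrium if and only if
\begin{equation}\label{eq}
u(t)+\beta_0(X(t))=a\big(t,\mathcal L(X|\cF_t)\big)\quad a.s.,\ \text{for every } t.
\end{equation}
This is the maximum principle of Djehiche and Huang, with the initial value of the adjoint process written out. A standard Girsanov argument solves it on any horizon.

\begin{proposition}\label{prop:wp}
For each $\sigma>0$ there is a continuous function $\alpha^\sigma$, bounded by $L$ and Lipschitz in $x$, such that
\[
\alpha^\sigma(t,x)=a(t,X^{\sigma,t,x}),
\]
where $X^{\sigma,t,x}$ is the diffusion with drift $\alpha^\sigma$ and noise $\sigma W$ started at $(t,x)$. From every initial point, $u(s)=\alpha^\sigma(s,X(s))-\beta_0(X(s))$ is the unique equilibrium.
\end{proposition}

\begin{proof}
Let $X'$ be a diffusion with drift $\alpha$, started at $(t,x)$. Let $X$ have the same noise and starting point, and an adapted drift within $e(s)$ of $\alpha(s,X(s))$. Assume both drifts are bounded by $L$. By Girsanov's theorem, the relative entropy of the two laws is at most $\frac1{2\sigma^2}\int_t^Te^2$, and it dominates their squared Hellinger distance. The second moments of $|X-x|_\infty$ and $|X'-x|_\infty$ are bounded. By the Cauchy--Schwarz inequality and \eqref{lip},
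\begin{equation}\label{gir}
|a(t,X)-a(t,X')|^2\le C_\sigma\int_t^Te(s)^2ds.
\end{equation}

Take $\lambda=2C_\sigma$. Consider the continuous functions $\alpha$ bounded by $L$, with Lipschitz constant in $x$ at most $2L(2+T)e^{\lambda(T-t)}$. Let $\mathcal T\alpha(t,x)$ be $a(t,\cdot)$ evaluated at the diffusion with drift $\alpha$ from $(t,x)$. The diffusion from $(t,x')$, translated by $x-x'$, starts at $x$ and has drift $\alpha(s,\cdot+x'-x)$. So \eqref{lip} and \eqref{gir} show that $\mathcal T$ preserves this class. By \eqref{gir} it is a contraction for the norm $\sup e^{-\lambda(T-t)}|\alpha(t,x)|$. Its fixed point $\alpha^\sigma$ gives \eqref{eq} by the Markov property.

For any equilibrium, let $e(t)=\sup_{s\ge t}\|u(s)+\beta_0(X(s))-\alpha^\sigma(s,X(s))\|_{L^\infty}$. Applying \eqref{gir} conditionally on $\cF_t$ gives $e(t)^2\le C_\sigma\int_t^Te^2$. Hence $e=0$.
\end{proof}

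For smooth $\phi$ with bounded derivatives, $w(t,x)=E\phi(X^{\sigma,t,x}(T))$ is a classical solution (Friedman (1964), Chapter 1) of
\begin{equation}\label{pde}
\partial_tw+\alpha^\sigma\cdot\nabla w+\tfrac{\sigma^2}2\Delta w=0.
\end{equation}
We denote by $J^\sigma(t,x)$ the equilibrium cost of the self at $(t,x)$. We denote by
\[
R^\sigma(t,x)=E\Big[\int_t^T\big(\tfrac12|u|^2+f_0(X)\big)ds+g_0(X(T))\Big],\qquad X=X^{\sigma,t,x},
\]
the expected cost of the realized path under the noiseless criterion.

Let $\sigma_n\to0$ and $(t_n,x_n)\to(t,x)$. The laws of $X^{\sigma_n,t_n,x_n}$, extended as constants before $t_n$, are relatively compact for the Wasserstein distance on path space. Any limit point, restricted to $[t,T]$, is called a {\it limit law at} $(t,x)$. If $X$ has this law, then along the corresponding subsequence
\begin{equation}\label{cont}
\alpha^{\sigma_n}(t_n,x_n)\to a(t,X).
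\end{equation}
The path $\bar X=X^{\sigma,t,x}-\sigma(W-W(t))$ satisfies $|R^\sigma-EI_t(\bar X)|\le C\sigma$. Hence $R^\sigma\ge V-C\sigma$. By lower semicontinuity of $I$,
\begin{equation}\label{opt}
R^{\sigma_n}(t_n,x_n)\to V(t,x)\quad\Longrightarrow\quad\text{the limit laws are carried by minimizers.}
\end{equation}

\section{The jump condition}\label{sec:jump}

A deterministic path $\omega$ is an extremal if and only if $\dot\omega(s)=a(s,\omega)$ for all $s$. For an integrable random variable $Y$ put $A(t,Y)=a(t,\Gamma(\cdot,Y))$, so that $A(t,y)=\dot\Gamma(t,y)$. Given $y_-$ and $y_+$, let $Y_p$ equal $y_+$ with probability $p$ and $y_-$ otherwise. The two speeds in \eqref{intro} are
\[
S(t,y_-,y_+)=\int_0^1A(t,Y_p)\,dp,\qquad S_0(t,y_-,y_+)=\tfrac12\big(\dot\Gamma(t,y_-)+\dot\Gamma(t,y_+)\big).
\]
They coincide when the data do not depend on $z$.

Let $(t,x)$ be a simple cut point with minimizers $\Gamma(\cdot,y_\pm)$. Their initial controls $P_\pm$ are distinct, since an extremal is determined by its initial position and control. Put $\nu=(P_+-P_-)/|P_+-P_-|$ and define the {\it anomaly}
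\[
\cA(t,x)=\nu\cdot(S-S_0)(t,y_-,y_+).
\]
We can now state the first main result.

\begin{theorem}\label{thm:obs}
Let $d\ge1$ and let $(t,x)$ be a simple cut point. If $\cA(t,x)\ne0$, then for every neighbourhood $O$ of $(t,x)$,
\[
\liminf_{\sigma\to0}\ \sup_O\,(R^\sigma-V)>0.
\]
The couplings with $\cA(t,x)\neq0$ form an open dense set.
\end{theorem}

The proof compares the speed of an equilibrium front with that of an optimal one. For $\zeta=(t,x)$, a unit vector $\nu$ and $v\in\R$, write $\ell(s,x')=\nu\cdot(x'-x)-v(s-t)$.

\begin{lemma}\label{lem:front}
Fix $\sigma_n\to0$, a point $\zeta=(t,x)$ with $0<t<T$, and two distinct extremals $\Gamma(\cdot,y_\pm)$ through $\zeta$. Assume that
\begin{itemize}
\item[(i)] every limit law at $\zeta$ is carried by these two extremals;
\item[(ii)] for each $\delta>0$ and all $\zeta'\neq\zeta$ close enough to $\zeta$ with $\pm\ell(\zeta')\ge\delta|\zeta'-\zeta|$, every limit law at $\zeta'$ is carried by paths ending within $\delta$ of $y_\pm$.
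\end{itemize}
Then $v=\nu\cdot S(t,y_-,y_+)$.
\end{lemma}

\begin{proof}
Let $F(p)=\nu\cdot A(t,Y_p)$. Exchanging $y_\pm$ and changing the signs of $\nu$ and $v$ preserves the hypotheses. So it suffices to exclude $v>\int_0^1F$. In that case choose $\lambda>0$ such that $Q(p)=\int_0^p(v-F-\lambda)$ has $Q(1)>0$. Let $p_1\in(0,1)$ be the last point where $Q=Q(1)/2$, and put $q=Q-Q(1)/2$. Then $q$ is $C^1$, $q(p_1)=0$ and $q>0$ on $(p_1,1]$. Define $\Psi(p)=-\int_p^1dr/q(r)$ for $p>p_1$, and $\Psi=-\infty$ otherwise. Note that $\Psi(p)\to-\infty$ as $p\downarrow p_1$.

Take a smooth $\phi$ with values in $[0,1]$, equal to $1$ near $y_+$ and to $0$ near $y_-$. Let $w_n$ be the corresponding solution of \eqref{pde}, let $\alpha_n=\alpha^{\sigma_n}$, and put $\psi_n=\frac12\sigma_n^2\Psi(w_n)\le0$. Where $w_n>p_1$,
\begin{equation}\label{psi}
\partial_s\psi_n+\alpha_n\cdot\nabla\psi_n+\tfrac{\sigma_n^2}{2}\Delta\psi_n+q'(w_n)|\nabla\psi_n|^2=0.
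\end{equation}

Fix a small $\delta$. By (i), \eqref{cont} and compactness, for small $\theta$ and all large $n$ we have $|\nu\cdot\alpha_n-F(w_n)|\le\lambda/2$ on the closed ball of centre $\zeta$ and radius $\theta$. We may assume that (ii) applies on this ball. Put
\[
\varphi(\zeta')=\ell(\zeta')+2\delta|\zeta'-\zeta|^2/\theta.
\]
On the boundary sphere, $w_n\to0$ uniformly where $\ell\le-\delta\theta$. So $\psi_n-\varphi\le-\delta\theta$ on the sphere for large $n$. At the point $(t,x+\theta'\nu)$, with $\theta'>0$ small, we have $\varphi<\delta\theta/2$ and $\psi_n\to0$. Hence $\psi_n-\varphi$ has an interior maximum, at which $w_n>p_1$.

At this maximum, \eqref{psi} and $q'=v-F-\lambda$ give
\[
0\le-v+\nu\cdot\alpha_n+\big(v-F(w_n)-\lambda\big)+C\delta+C\sigma_n^2\delta/\theta\le-\lambda/2+C\delta+o(1).
\]
The constant $C$ does not depend on $\delta$, so this is impossible for small $\delta$.
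\end{proof}

\begin{lemma}\label{lem:cut}
Let $\zeta$ be a simple cut point, $\nu$ its unit vector, and $v=\nu\cdot S_0$. For each $\delta>0$ and all $\zeta'\ne\zeta$ close enough to $\zeta$ with $\pm\ell(\zeta')\ge\delta|\zeta'-\zeta|$, every minimizer from $\zeta'$ ends within $\delta$ of $y_\pm$.
\end{lemma}

\begin{proof}
Suppose this fails, say for the sign $+$. By (F1) there are $\zeta_k\to\zeta$ with $\ell(\zeta_k)\ge\delta|\zeta_k-\zeta|>0$, and minimizers from $\zeta_k$ converging to $\Gamma(\cdot,y_-)$. Let $D_\pm$ and $D_k\to D_-$ be the supergradients in (F2). Add the supergradient inequalities for $D_+$ at $\zeta$ and for $D_k$ at $\zeta_k$. We obtain
\[
0\le(D_+-D_-)\cdot(\zeta_k-\zeta)+o(|\zeta_k-\zeta|)=-|P_+-P_-|\,\ell(\zeta_k)+o(|\zeta_k-\zeta|),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
The two lemmas give the following implication, for any sequence $\sigma_n\to0$:
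\begin{equation}\label{impl}
\text{all limit laws at points near $(t,x)$ are carried by minimizers}\ \Longrightarrow\ \cA(t,x)=0.
\end{equation}
Together with \eqref{opt}, this proves the first assertion.

The anomaly is continuous in the coupling and affine in $f$. For density it suffices to find an $f_1$, vanishing on the diagonal, whose addition to $f$ changes $\cA$. Take $f_1=\eta(s)\,\nu\cdot(z-x)\,|y-z|^2$, cut off outside a large ball, with a smooth $\eta\ge0$. The change in $\cA$ is
\[
-\int_0^1\!\!\int_t^T\eta(s)\,E\Big[|\tX-E\tX|^2\,\nu\cdot EK\nu+2\,\nu\cdot(E\tX-x)\,(\tX-E\tX)\cdot(K-EK)\nu\Big]ds\,dp,
\]
where $\tX$ and $K$ are built from $X=\Gamma(\cdot,Y_p)$. We have $\tX-X=O((s-t)^2)$ and $K-\mathrm{Id}=O(s-t)$. So the expectation equals $p(1-p)\big(|P_+-P_-|^2(s-t)^2+O((s-t)^3)\big)$, uniformly in $p$. Any nonzero $\eta$ supported just to the right of $t$ will do.
\end{proof}

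\section{Some applications}\label{sec:app}

In this section $d=1$ and $\beta=f=0$. Then $\Gamma(t,y)=y+(T-t)g_0'(y)$ and
\[
A(t,Y)=-E\big[(g_y+g_z)(Y,EY)\big].
\]
At a simple cut point we take $y_-<y_+$, so that $\nu=1$.

\subsection{Risk aversion depending on the expected outcome}\label{sec:risk}

Let $g(y,z)=g_0(y)+\kappa\,b(z)\chi(y-z)$. Here $b$ and $\chi$ are smooth and nonnegative, bounded together with their derivatives, and $\chi(r)=r^2$ for $|r|\le2T\|g_0'\|_\infty$. For $\kappa>0$ this is a truncated variance penalty. We find
\[
\cA=-\kappa\,(y_+-y_-)^2\int_0^1p(1-p)\,b'\big((1-p)y_-+py_+\big)\,dp.
\]
If $b'>0$, the anomaly is nonzero at every simple cut point and for every $\kappa\ne0$. For instance, when $g_0=\cos$, each $(t,0)$ with $t>0$ and $T-t>1$ is a simple cut point. Its minimizers end at $\pm y$, where $y=(T-t)\sin y\in(0,\pi)$.

\subsection{An expected cost plus a cost of the expectation}

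Let $g(y,z)=g_1(y)+g_2(z)$. The anomaly is the error of the trapezoidal rule for $g_2'$:
\[
\cA=\frac{g_2'(y_-)+g_2'(y_+)}2-\frac{g_2(y_+)-g_2(y_-)}{y_+-y_-}.
\]
It is nonzero if $g_2'''$ does not vanish on $[y_-,y_+]$. On the other hand, equality of the two minimal costs says exactly that the trapezoidal rule is exact for $g_0'=g_1'+g_2'$. So $\cA=0$ at all simple cut points if $g_1=0$ or $g_2=0$. Neither criterion alone produces an anomaly, but their sum can.

\subsection{A large team}

Consider $N$ agents with $dX_i=u_i\,ds+dW_i$, independent noises and average state $X^{(N)}$. They have full information and the common cost
\[
E_t\Big[\int_t^T\frac1{2N}\sum_{i}u_i^2\,ds+g\big(X^{(N)}(T),E_tX^{(N)}(T)\big)\Big].
\]
The spike condition for agent $i$ reads $u_i(t)=-E_t[g_y+g_z]$. All agents therefore use the same control, and $X^{(N)}$ solves \eqref{eq} with $\sigma=N^{-1/2}$. Our results thus describe the limit $N\to\infty$. The law of large numbers removes the source of time inconsistency, but need not restore optimality.

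\section{The zero-noise limit in dimension one}\label{sec:lim}

From now on $d=1$. Fix $t_0\in[0,T)$. The quantity
\[
D_t(y,y')=|\Gamma(t,y')-\Gamma(t,y)|+\max_{t\le s\le T}\big(\Gamma(s,y)-\Gamma(s,y')\big)^+
\]
vanishes when the two extremals start together and the second stays above the first. We assume that a higher lottery of extremals calls for a higher drift.

\begin{assumption}\label{ass:2}
There are $c,C,\eta>0$ with the following property. If $t\in[t_0,T]$, and $\Gamma(t,Y)$ and $\Gamma(t,Y')$ take their values in a common interval of length $\eta$, then
\[
A(t,Y')-A(t,Y)\ge c\,E|Y'-Y|-C\,E\,D_t(Y,Y').
\]
\end{assumption}

This condition does not involve $\sigma$. To give sufficient conditions for it, let
\[
\rho(t_0)=\lim_{\eta\downarrow0}\ \sup\big\{|y'-y|:\ |\Gamma(t,y')-\Gamma(t,y)|\le\eta\ \text{ for some } t\in[t_0,T]\big\}.
\]

\begin{proposition}\label{prop:suff}
Assumption \ref{ass:2} holds in each of the following cases.
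\begin{itemize}
\item[(a)] (Weak coupling.) $t_0=0$ and $(\beta,f,g)=(\beta_0,f_0,g_0)(y)+\kappa(\beta_1,f_1,g_1)(y,z)$. The last triple satisfies Assumption \ref{ass:1} and vanishes on the diagonal, and $|\kappa|$ is small enough.
\item[(b)] (Weak shocks.) $\rho(t_0)<\rho_0$, where $\rho_0>0$ depends only on the data.
\item[(c)] (Complements.) $t_0=0$, $\beta=f=0$, $g_0''\to0$ at infinity, and $k=-(g_y+g_z)$ satisfies $k_y>0$ and $k_z\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Z=\Gamma(\cdot,y')-\Gamma(\cdot,y)$. Gronwall's lemma gives
\begin{equation}\label{Z}
C^{-1}|y'-y|\le|Z|+|\dot Z|\le C|y'-y|,\qquad|\ddot Z|\le C|y'-y|.
\end{equation}
Fix a small $h>0$ and write $D_t=D_t(y,y')$. If $T-t\ge h$, then
\[
-D_t\le Z(t+h)\le D_t+h\dot Z(t)+Ch^2\big(D_t+|\dot Z(t)|\big).
\]
If $T-t<h$, then $|Z(t)|\ge|y'-y|/2$. In both cases $\dot Z(t)^-\le CD_t$. Hence $\dot Z(t)\ge c_0|y'-y|-CD_t$ for some $c_0>0$. In cases (a) and (b) it therefore suffices to show that $r(Y)=A(t,Y)-E\dot\Gamma(t,Y)$ satisfies $|r(Y')-r(Y)|\le\frac{c_0}2E|Y'-Y|$.

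(a) For $\kappa=0$ we have $r=0$. In the proof of Lemma \ref{lem:a}, the coupling changes $\tX$, $K$ and all coefficients by $O(\kappa)$. So it changes $Da[H]$ by at most $C|\kappa|E\|H\|_t$, and $r$ is $C|\kappa|$-Lipschitz in $L^1$.

(b) For small $\eta$, the variables $Y$ and $Y'$ take values in an interval of length $\rho_0$. Let $y_0$ lie in it. The equations linearized at $y_0$ have deterministic coefficients, so $Dr(y_0)[H]$ depends only on $EH$. It vanishes, because $r=0$ on constants. The first two derivatives of $\Gamma$ and $\dot\Gamma$ in $y$ are bounded. Thus \eqref{lip} and \eqref{lip2} give $|Dr[H]|\le C\rho_0E|H|$ along the segment from $Y$ to $Y'$.

(c) Take $\eta=1$. Here $A(t,Y')-A(t,Y)=E[\mu\,(Y'-Y)]$ for a random variable $0<\mu\le C$. If the interval stays in a fixed compact set, $\mu$ is bounded away from zero, and we use $(Y-Y')^+\le D_t$. If it is far from the origin, then $|Y'-Y|\le2D_t$ and the inequality is immediate.
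\end{proof}

We describe the limit by a flow running backward from time $T$. Let $\xi:[t_0,T]\times\R\to\R$ be Lipschitz, nondecreasing in $y$, and such that $\xi(T,y)=y$. The {\it gap} at $(t,x)$ is
\[
G(t,x)=\{y:\xi(t,y)=x\}=[y_-,y_+].
\]
We call $(t,x)$ a {\it shock point} if $y_-<y_+$. At each time there are at most countably many shock points.

\begin{definition}
Such a function $\xi$ is an {\bf $S$-selection} if
\begin{itemize}
\item[(S1)] the endpoints of each gap $G(t,x)$ satisfy $\xi(\cdot,y_\pm)=\Gamma(\cdot,y_\pm)$ on $[t,T]$;
\item[(S2)] for each $y$, and a.e.\ $t$ such that $(t,\xi(t,y))$ is a shock point, $\partial_t\xi(t,y)=S(t,y_-,y_+)$, where $[y_-,y_+]$ is the gap at that point.
\end{itemize}
\end{definition}

The second main result is as follows. Its proof occupies Section \ref{sec:proof}.

\begin{theorem}\label{thm:lim}
Let $d=1$ and let Assumption \ref{ass:2} hold. There is a unique $S$-selection $\xi$, and its gaps grow as time decreases. For initial times in $[t_0,T]$, every limit law at $(t,x)$ is carried by extremals $\Gamma(\cdot,y)$ such that $y\in G(t,x)$ and $y$ is interior to no gap at a later time.

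If $G(t,x)=\{y\}$, then as $\sigma\to0$ and $(t',x')\to(t,x)$ with $t'\ge t_0$,
\[
X^{\sigma,t',x'}\to\Gamma(\cdot,y)\ \text{in law},\qquad\alpha^\sigma(t',x')\to\dot\Gamma(t,y),\qquad J^\sigma(t',x')\to I_t(\Gamma(\cdot,y)).
\]
\end{theorem}

Since gaps grow backward, the endpoints of $G(t,\xi(t,y))$ are monotone in $t$. We call $t\in(t_0,T)$ {\it regular} for $y$ if these endpoints are continuous at $t$ and $\xi(\cdot,y)$ is differentiable at $t$. Almost every time is regular. At a regular time, each interior point of the gap is interior to a gap at some later time.

\begin{corollary}\label{cor:crit}
Under the assumptions of Theorem \ref{thm:lim}, the following alternative holds.
\begin{itemize}
\item[(i)] If $\cA=0$ at all simple cut points with $t>t_0$, then $J^\sigma\to V$ a.e.\ on $[t_0,T]\times\R$.
\item[(ii)] Otherwise, there are a nonempty open set $O$ and $\delta>0$ such that $J^\sigma\ge V+\delta$ on $O$ for all small $\sigma$.
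\end{itemize}
\end{corollary}

\begin{proof}
Apply the theorem to the data $(\beta_0,f_0,g_0)$, using Proposition \ref{prop:suff}(a) with $\kappa=0$. This gives an $S_0$-selection $\xi^*$, with gaps $G^*$. For these data the stochastic control problem is time consistent and has a bounded continuous optimal feedback (Fleming and Soner (2006), Chapter IV). That feedback is an equilibrium, with cost at most $V+C\sigma$. Hence $\xi^*$ selects a minimizer away from its shock points. By (F1), the endpoints of all its gaps give minimizers.

Conversely, let $\Gamma(\cdot,y)$ be a minimizer from $(t,x)$. By (F1), $G^*(t',\Gamma(t',y))=\{y\}$ for all $t'>t$. So $y\in G^*(t,x)$, and $y$ is interior to no later gap. It follows that shock points of $\xi^*$ at regular times are simple cut points, whose minimizers end at the endpoints of the gap.

In case (i), $\xi^*$ is therefore an $S$-selection. Then $\xi=\xi^*$ by uniqueness, and $J^\sigma\to V$ off the shock points.

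Suppose next that $\xi=\xi^*$. Any $y$ charged by a limit law at $(t,x)$ is an endpoint of its gap at all later times. So $\Gamma(\cdot,y)$ is a minimizer from $(t,x)$. By \eqref{impl}, we are in case (i).

Thus $\xi\neq\xi^*$ in case (ii). For some $y$, there is a nonempty open set of points $(t,x)$ with $x$ strictly between $\xi(t,y)$ and $\xi^*(t,y)$. On this set $G$ and $G^*$ are disjoint. Choose a point of it which has a unique minimizer and is not a shock point of $\xi$. The extremal selected there has cost strictly larger than $V$. The joint convergence in Theorem \ref{thm:lim} provides $O$ and $\delta$.
\end{proof}

\begin{corollary}\label{cor:gen}
Let $d=1$, and let $\beta_0,f_0,g_0$ be real analytic and periodic in $y$ with a common period. Suppose that some point with $t>0$ has more than one minimizer. Then the conclusion of Corollary \ref{cor:crit}(ii) holds for a dense $G_\delta$ set of couplings. It also holds for every coupling whose anomaly vanishes at no simple cut point.
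\end{corollary}

\begin{proof}
By analyticity, $\Gamma(t,\cdot)$ is strictly increasing whenever it is nondecreasing. Let $t^*\in(0,T)$ be the supremum of the times at which it is not nondecreasing. It is strictly increasing for $t\ge t^*$. By periodicity and compactness, $\rho(t_0)\to0$ as $t_0\uparrow t^*$. So for any coupling, Assumption \ref{ass:2} holds with some $t_0<t^*$.

Whenever $\Gamma(t,\cdot)$ is not monotone, (S1) forces $\xi^*$ to have a shock at time $t$, hence at all earlier times. This gives simple cut points $(t_k,x_k)$ with $t_k\uparrow t^*$. Corollary \ref{cor:crit}(ii) applies as soon as $\cA(t_k,x_k)\ne0$ for all $k$. We conclude by Theorem \ref{thm:obs} and Baire's theorem.
\end{proof}

In particular, take $g_0=\cos$, $b=2+\tanh$ and $T>1$ in Section \ref{sec:risk}. For every $\kappa\neq0$, a fixed loss persists on an open set as $\sigma\to0$.

\section{Proof of Theorem \ref{thm:lim}}\label{sec:proof}

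We argue backward in time. Let $\cE(t_1)$ be the statement that, for every sequence $\sigma_n\to0$, all limit laws arising from initial times in $[t_1,T]$ are carried by extremals. The statement $\cE(T)$ is trivial.

Put $m^\sigma(t,x)=EX^{\sigma,t,x}(T)$. Solutions driven by the same noise are ordered. So $m^\sigma$ is nondecreasing in $x$, and the solution $w$ of \eqref{pde} satisfies
\begin{equation}\label{wx}
|\partial_xw|\le\|\phi'\|_\infty\,\partial_xm^\sigma.
\end{equation}

\subsection{The one-sided estimate}

\begin{lemma}\label{lem:ole}
There are $h,C_1>0$, independent of $t_1\in(t_0,T]$, with the following property. If $\cE(t_1)$ holds and $t_2=\max(t_0,t_1-h)$, then for $t\in[t_2,T]$ and $x<x'$,
\begin{equation}\label{ole}
\alpha^\sigma(t,x')-\alpha^\sigma(t,x)\ge\tfrac c2\big(m^\sigma(t,x')-m^\sigma(t,x)\big)-C_1(x'-x)-o(1).
\end{equation}
Here $o(1)\to0$ as $\sigma\to0$, locally uniformly in $(t,x,x')$.
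\end{lemma}

\begin{proof}
By subdivision we may assume that $\delta=x'-x\le h\le1$. Let $X,X'$ start from $x,x'$ at time $t$, with the same noise. Denote their terminal points by $Y\le Y'$, and put
\[
t'=\max(t,t_1),\quad H=X'-X\ge0,\quad Z=\Gamma(\cdot,Y')-\Gamma(\cdot,Y),\quad\mu=E[Y'-Y].
\]
Note that $Y'-Y\le1+2LT$. By $\cE(t_1)$ and the Markov property,
\begin{equation}\label{close}
E\max_{[t',T]}\big(|X-\Gamma(\cdot,Y)|+|X'-\Gamma(\cdot,Y')|\big)=o(1).
\end{equation}
We write $\varrho$ for any quantity bounded by $C\delta+Ch\mu+o(1)$, with $C$ independent of $h$.

Let $N=\max_{[t,t']}EH$. For $s\in[t,t']$, the Markov property, \eqref{lip}, \eqref{Z} and \eqref{close} give
\[
E|\alpha^\sigma(s,X'(s))-\alpha^\sigma(s,X(s))|\le LE\|H\|_s\le L\big(2N+C\mu+o(1)\big).
\]
If $4Lh\le1$, integration over $[t,t']$ yields $N\le\varrho$. Since $|\dot Z|\le C(Y'-Y)$, also $E\max_{[t,t']}|Z|\le\varrho$. Using \eqref{close} and $H\ge0$, we obtain
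\begin{equation}\label{small}
E\|H-Z\|_t\le\varrho,\qquad E\,D_t(Y,Y')\le\varrho.
\end{equation}

On $[t,T]$, the paths $X,X'$ lie within $2Lh+e$ of $\Gamma(\cdot,Y),\Gamma(\cdot,Y')$ respectively, where $Ee=o(1)$. Integrate $Da$ along the segment from $X$ to $X'$, and along the segment between the two extremals. By \eqref{lip} and \eqref{lip2},
\[
\big|a(t,X')-a(t,X)-A(t,Y')+A(t,Y)\big|\le LE\|H-Z\|_t+CE\big[(h+e+Ee)\|Z\|_t\big]\le\varrho.
\]

Outside an event of probability $o(1)$, both $\Gamma(t,Y)$ and $\Gamma(t,Y')$ lie within $(2L+2)h$ of $x$. On this event, replace $Y$ and $Y'$ by a point $y$ with $\Gamma(t,y)=x$. As $Y,Y'$ are bounded in $L^2$, all terms change by $o(1)$. If $(4L+4)h\le\eta$, Assumption \ref{ass:2} and \eqref{small} give $A(t,Y')-A(t,Y)\ge c\mu-\varrho$. Hence
\[
\alpha^\sigma(t,x')-\alpha^\sigma(t,x)\ge(c-Ch)\mu-C\delta-o(1).
\]
It remains to take $Ch\le c/2$.
\end{proof}

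\subsection{Construction of the limit}

Assume $\cE(t_1)$ and take $t_2$ as in Lemma \ref{lem:ole}. Given $\sigma_n\to0$, write $\alpha_n$ and $m_n$ for $\alpha^{\sigma_n}$ and $m^{\sigma_n}$. We pass to a subsequence along which $\alpha_n\to\alpha$ weakly-$*$ in $L^\infty([t_2,T]\times\R)$.

\medskip\noindent{\it Step 1. The backward flow.}
By \eqref{ole}, $\alpha(s,x)+C_1x$ is nondecreasing in $x$ for a.e.\ $s$. Let $\omega_n\to\omega$ uniformly, where $\omega_n$ solves the integral equation with drift $\alpha_n$ up to a uniformly vanishing error. For $\theta>0$ and large $n$, \eqref{ole} gives
\[
\alpha_n(s,\omega_n(s))\le\frac1\theta\int_\theta^{2\theta}\alpha_n(s,\omega(s)+b)\,db+3C_1\theta+o(1),
\]
and a symmetric lower bound. Integrate in time, and let $n\to\infty$ and then $\theta\to0$. We find
\begin{equation}\label{fil}
\alpha(s,\omega(s)-)\le\dot\omega(s)\le\alpha(s,\omega(s)+)\quad\text{for a.e. }s.
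\end{equation}

Two solutions of \eqref{fil} satisfy $\frac d{ds}|\omega'-\omega|\ge-C_1|\omega'-\omega|$. So at most one solution ends at a given point $y$. One exists, namely the limit of the solutions of $\dot\omega_n=\alpha_n(s,\omega_n)$, $\omega_n(T)=y$. Call it $\xi(\cdot,y)$. Then $\xi$ is $L$-Lipschitz in $t$, nondecreasing in $y$, and
\[
|\xi(t,y')-\xi(t,y)|\le e^{C_1(s-t)}|\xi(s,y')-\xi(s,y)|,\qquad t\le s.
\]
In particular $\xi$ is Lipschitz and its gaps grow backward. By Skorokhod's representation and \eqref{fil}, every limit law at $(t,x)$ is carried by the paths $\xi(\cdot,y)$, $y\in G(t,x)$.

\medskip\noindent{\it Step 2. Proof of {\rm(S1)}.}
Suppose that $G(t,x)=\{y\}$. Then $G(s,\xi(s,y))=\{y\}$ for all $s\ge t$. For the paths $\omega_n$ just used, \eqref{cont} gives $\alpha_n(s,\omega_n(s))\to a(s,\xi(\cdot,y))$. So $\xi(\cdot,y)$ is an extremal on $[t,T]$. The endpoints of any gap at time $t$ are limits of such points $y$. This proves (S1).

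\medskip\noindent{\it Step 3. Paths do not linger on a shock.}
Let $t_2\le t<t'<T$. Let $\phi\ge0$ be smooth, with compact support in the interior of a gap at time $t'$. Let $w_n$ be the corresponding solution of \eqref{pde}. We claim that
\begin{equation}\label{linger}
\sup_{s\le t}\|w_n(s,\cdot)\|_\infty\to0.
\end{equation}
By Step 1, for each $s\in[t_2,t']$ we have $w_n(s,x)\to0$ for all but one $x$. Since the drift is bounded, $w_n\to0$ uniformly on $\{|x|\ge R\}$ for some $R$.

On $[-R-1,R+1]$, let $\lambda_n(s,\cdot)$ be the running maximum of $\alpha_n-\frac c2m_n+C_1x$. It is nondecreasing and uniformly bounded. By \eqref{ole},
\[
\alpha_n=\tfrac c2m_n-C_1x+\lambda_n+e_n,\qquad e_n\to0\ \text{uniformly}.
\]
Take a smooth cutoff $\chi\ge0$, supported in this interval and equal to $1$ on $[-R,R]$. We integrate by parts in the first three terms and use \eqref{wx} for the last. Since $\int\chi\,\partial_xm_n\,dx\le C$, we get
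\[
\frac d{ds}\int\chi w_n\,dx=-\int\Big(\chi\alpha_n\partial_xw_n+\tfrac{\sigma_n^2}2\chi''w_n\Big)dx\ge\frac c2\int\chi w_n\,\partial_xm_n\,dx-C\int_{|x|\le R+1}w_n\,dx-o(1).
\]
Integration over $[t,t']$ and dominated convergence give $\int_t^{t'}\!\int\chi w_n\partial_xm_n\,dx\,ds\to0$. By \eqref{wx} again,
\[
\|w_n(s,\cdot)\|_\infty^2\le o(1)+2\|\phi'\|_\infty\int\chi w_n\,\partial_xm_n\,dx.
\]
Hence $\int_t^{t'}\|w_n(s,\cdot)\|^2_\infty ds\to0$. By the Markov property, $\|w_n(s,\cdot)\|_\infty$ is nondecreasing in $s$. This proves \eqref{linger}.

Consequently, under any limit law at $(t,x)$, the terminal point $y$ is a.s.\ interior to no gap at a rational time $t'>t$. As gaps grow backward, the same holds for all $t'>t$. By (S1), $\xi(\cdot,y)=\Gamma(\cdot,y)$ on $[t,T]$. Since the sequence $\sigma_n$ was arbitrary, $\cE(t_2)$ holds. After finitely many iterations we reach $t_2=t_0$.

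\medskip\noindent{\it Step 4. Proof of {\rm(S2)}.}
Let $t$ be regular for $y$, and let $\zeta=(t,\xi(t,y))$ be a shock point with gap $[y_-,y_+]$. We apply Lemma \ref{lem:front} with $\nu=1$ and $v=\partial_t\xi(t,y)$. Hypothesis (i) follows from Step 3 and regularity.

For (ii), let $\zeta'=(s,x')$ be close to $\zeta$, with $\ell(\zeta')\ge\delta|\zeta'-\zeta|>0$. Then $x'>\xi(s,y)$. So $G(s,x')$ lies to the right of $G(s,\xi(s,y))$, whose right endpoint is close to $y_+$. By continuity of $\xi$, the gap $G(s,x')$ also lies in a small neighbourhood of $[y_-,y_+]$. It is therefore close to $y_+$. The other sign is symmetric. The lemma gives $\partial_t\xi(t,y)=S(t,y_-,y_+)$, and $\xi$ is an $S$-selection.

\subsection{Uniqueness and conclusion}

Let $\xi$ and $\tilde\xi$ be $S$-selections. Put $\Delta(t)=\sup_{s\ge t,\,y}|\xi(s,y)-\tilde\xi(s,y)|$. This function is continuous and $\Delta(T)=0$, so it suffices to work where $\Delta\le\eta$. For $0<\lambda<1$ define
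\[
\Lambda(t)=\max_y\Big\{\xi(t,y)-\lambda\sqrt{1+\xi(t,y)^2}-\tilde\xi(t,y)\Big\}.
\]
Then $\Lambda$ is Lipschitz and $\Lambda(T)<0$. Take a time $t$ at which $\Lambda(t)>0$, $\Lambda$ is differentiable, and (S2) holds for both selections and all rational $y$. Let $[y_-,y_+]$ and $[\tilde y_-,\tilde y_+]$ be the two gaps containing a maximizer $y_0$.

On $[y_-,y_0]$ the function $\xi$ is constant and $\tilde\xi$ is nondecreasing. By maximality $\tilde\xi$ is constant there, so $\tilde y_-\le y_-$. Similarly $\tilde y_+\le y_+$, because $x-\lambda\sqrt{1+x^2}$ is strictly increasing. Every point of $[y_-,\tilde y_+]$ is thus a maximizer. If this interval were a single point, (S1) would give $\xi=\Gamma=\tilde\xi$ there, contradicting $\Lambda(t)>0$. So it contains a rational point, and (S2) gives
\[
\Lambda'(t)\ge S(t,y_-,y_+)-S(t,\tilde y_-,\tilde y_+)-\lambda L.
\]

For $s\ge t$, (S1) yields
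\[
\Gamma(s,\tilde y_\pm)=\tilde\xi(s,\tilde y_\pm)\le\tilde\xi(s,y_\pm)\le\Gamma(s,y_\pm)+\Delta(t).
\]
Also $|\Gamma(t,y_\pm)-\Gamma(t,\tilde y_\pm)|=|\xi(t,y_0)-\tilde\xi(t,y_0)|\le\Delta(t)$. Hence $D_t(\tilde y_\pm,y_\pm)\le2\Delta(t)$. Apply Assumption \ref{ass:2} to the pair $(Y,Y')$ which equals $(\tilde y_+,y_+)$ with probability $p$ and $(\tilde y_-,y_-)$ otherwise. Integrating in $p$ gives $\Lambda'(t)\ge-C\Delta(t)-\lambda L$.

It follows that $\Lambda(t)\le\int_t^T(C\Delta+\lambda L)ds$. Let $\lambda\to0$ and exchange the two selections. Then $\Delta(t)\le C\int_t^T\Delta$, so $\Delta=0$.

The flow $\xi$ is therefore independent of the subsequence, and the assertions on limit laws follow. If $G(t,x)=\{y\}$, we obtain the convergence of the paths and, by \eqref{cont}, of the drift. The same applies at $(s,\Gamma(s,y))$ for each $s>t$. So the equilibrium control converges in probability to $P(s,y)$, and $\tX$ converges to $\Gamma(\cdot,y)$. Dominated convergence gives the limit of $J^\sigma$. \qed

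\section{A mean-variance problem with closed-loop equilibria}\label{sec:cl}

Let $d=1$. We keep the state equation \eqref{state}, but require $|u|\le M$ for some $M>\sup|P|$. This constraint does not affect the noiseless problem. For $\gamma>0$, the cost at $(t,x)$ is
\[
E\Big[\int_t^T\big(\tfrac12u^2+f_0(X)\big)ds+g_0(X(T))\Big]+\frac\gamma2\,\mathrm{Var}\,X(T).
\]
Future selves now react to a deviation through their feedback. Put $\mathcal H(p)=\min_{|u|\le M}(up+\frac12u^2)$. The extended HJB system of Bj\"ork, Khapko and Murgoci (2017) reads
\begin{equation}\label{hjb}
\begin{aligned}
&U_t+\beta_0U_x+\mathcal H(U_x)+\tfrac{\sigma^2}2U_{xx}+f_0+\tfrac{\gamma\sigma^2}2m_x^2=0,&& U(T,x)=g_0(x),\\
&m_t+(\beta_0+\hat u)m_x+\tfrac{\sigma^2}2m_{xx}=0,\qquad\hat u=\mathcal H'(U_x),&& m(T,x)=x.
\end{aligned}
\end{equation}

This system has a unique classical solution $(U^\sigma,m^\sigma)$ with bounded first derivatives in $x$. Indeed, Duhamel's formula for $(U_x,m_x)$ is a contraction in $L^\infty$ on short intervals. Since $|\hat u|\le M$, the singular Gronwall lemma bounds first $m_x$ and then $U_x$ on all of $[0,T]$. Parabolic regularity does the rest.

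The feedback $\hat u$ is the closed-loop equilibrium. Define $R^\sigma$, $\bar X$ and limit laws as before, for this feedback. It\^o's formula gives $m^\sigma=EX(T)$ and $U^\sigma=R^\sigma+\frac\gamma2\mathrm{Var}\,X(T)$. Again $m^\sigma$ is nondecreasing in $x$, and \eqref{opt} holds.

\begin{theorem}\label{thm:cl}
Let $\zeta=(t,x)$ be a simple cut point with $P_++P_-\ne0$, and let $O$ be any bounded neighbourhood of $\zeta$.
\begin{itemize}
\item[(a)] For every $\gamma>0$, $\ \liminf_{\sigma\to0}\sup_O(R^\sigma-V)>0$.
\item[(b)] There is $\gamma_0>0$, independent of $O$, such that $\liminf_{\sigma\to0}\int_O(U^\sigma-V)>0$ for $0<\gamma<\gamma_0$.
\end{itemize}
\end{theorem}

The hypothesis holds, for example, if $\beta_0=f_0=0$, $g_0(y)=\cos y-by$ with $b\ne0$, and $\zeta=(t,-b(T-t))$ with $t>0$ and $T-t>1$.

\begin{proof}
Label the minimizers so that $P_-<P_+$. They do not cross, so $\Delta=y_+-y_->0$. Put $\bar y=\frac12(y_-+y_+)$ and $v_0=\frac12(P_-+P_+)=S_0-\beta_0(x)$. Then $0<|v_0|<M$.

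Suppose that, along a sequence $\sigma_n\to0$, we have $U_n\to V$ in $L^1$ near $\zeta$. Suppose also that, along any subsequence,
\begin{equation}\label{bump}
\zeta_n\to\zeta,\quad m_n(\zeta_n)=\bar y\quad\Longrightarrow\quad\liminf U_n(\zeta_n)\ge V(\zeta)+B.
\end{equation}
We claim that
\begin{equation}\label{B}
B\le\frac{\gamma\Delta^2}8\Big(1-\frac{v_0^2}{M^2}\Big).
\end{equation}

Passing to a subsequence, $U_n\to V$ a.e.\ near $\zeta$. Since $V-C\sigma_n\le R_n\le U_n$, \eqref{opt} shows that $m_n$ converges a.e.\ to the terminal point $y^*$ of the unique minimizer. Fix $k\in[y_-,y_+]$ and let $\tilde U_n=U_n+\frac\gamma2(m_n-k)^2$. The terms in $(\partial_xm_n)^2$ cancel in the equation for $\tilde U_n$. Since $\mathcal H(p)\le-M|p|+M^2/2$, \eqref{hjb} gives
\begin{equation}\label{ineq}
\Big(\partial_s+\beta_0\partial_x+\tfrac{\sigma_n^2}2\partial_{xx}\Big)\tilde U_n+f_0+\tfrac{M^2}2\ge M|\partial_xU_n|-\tfrac{\gamma M}2\,\partial_x\big((m_n-k)|m_n-k|\big).
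\end{equation}

Test this inequality against $\theta^{-1}\phi(\frac{s-t}\theta)\psi(\frac{x'-x}\theta)$. Here $\phi$ is a smooth probability density supported in $[-1,1]$. The function $\psi\ge0$ is smooth, compactly supported, and equal to $1$ on $[-|S_0|-2,|S_0|+2]$. Let $n\to\infty$ and then $\theta\to0$.

By Lemma \ref{lem:cut}, the rescaled $y^*$ converges to the step function equal to $y_\pm$ on the two sides of a line of speed $S_0$. Write $k_+=y_+-k$ and $k_-=k-y_-$. The left side of \eqref{ineq} then tends to $-\frac\gamma2v_0(k_+^2-k_-^2)$, and the last term to $-\frac{\gamma M}2(k_+^2+k_-^2)$.

To bound the remaining term, take $\theta$ small. For a.e.\ $s$ with $|s-t|\le\theta$, choose two points in the region $\psi=1$ at which $U_n\to V$ and $m_n\to y^*$, one with $y^*<\bar y$ and one with $y^*>\bar y$. For large $n$, the function $m_n$ takes the value $\bar y$ between them. By \eqref{bump}, the variation of $U_n(s,\cdot)$ between the two points is asymptotically at least $2B$, up to an error vanishing with $\theta$. Fatou's lemma now gives
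\[
2MB\le\tfrac\gamma2\big((M-v_0)k_+^2+(M+v_0)k_-^2\big).
\]
The choice $k_\pm=\Delta(M\pm v_0)/(2M)$ yields \eqref{B}.

If (a) fails, then along some sequence all limit laws near $\zeta$ are carried by minimizers and $R_n\to V$ uniformly. Thus $U_n\to V$ a.e.\ and boundedly. Every limit law at $\zeta$ has $|X(T)-\bar y|=\Delta/2$. So \eqref{bump} holds with $B=\gamma\Delta^2/8$, contradicting \eqref{B}.

If (b) fails for a given $\gamma$, then $U_n\to V$ in $L^1(O)$ along some sequence, because $U^\sigma\ge V-C\sigma$. We also have
\[
U^\sigma(s,x')\ge E\Big[I_s(\bar X)+\tfrac\gamma2\big(\bar X(T)-m^\sigma(s,x')\big)^2\Big]-C\sigma.
\]
By lower semicontinuity, \eqref{bump} holds with
\[
B=\min_{\omega(t)=x}\Big\{I_t(\omega)+\tfrac\gamma2(\omega(T)-\bar y)^2\Big\}-V(\zeta).
\]
As $\gamma\to0$, the paths attaining this minimum accumulate only at $\Gamma(\cdot,y_\pm)$. Hence $\liminf_{\gamma\to0}B/\gamma\ge\Delta^2/8$. This contradicts \eqref{B} for small $\gamma$.
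\end{proof}

\begin{remark}\rm
We have not identified the limit of the closed-loop equilibria. Nor have we proved convergence of the open-loop equilibria when $d\ge2$, or when Assumption \ref{ass:2} fails. In the latter two cases, Theorem \ref{thm:obs} excludes uniform optimality but does not bound the size of the set on which the loss occurs.
\end{remark}

\end{document}
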